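# On Suboptimal Solutions of Mixed-Integer Random Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study programs with $n$ continuous and $d\ge1$ integer variables on a compact convex domain, subject to $N$ independent, identically distributed convex constraints. The classical bound on the violation probability concerns a unique exact optimizer, which an integer solver often does not return. We bound the violation probabilities of the $k$ best integer assignments simultaneously, each completed with its optimal continuous part. Neither feasibility nor uniqueness is assumed. If the constraints depend on $\rho\le n+d$ linear forms, then $N=O((\rho d+d\ln d+\ln k+\ln(1/\beta))/\epsilon)$ samples give violation at most $\epsilon$ with confidence $1-\beta$, whatever the range of the variables. This order is optimal when $d\ge4$, $\rho\ge\max\{2,\ln d\}$, $\epsilon\le1/8$ and $\beta\le1/2$. We also find the exact growth in $k$. With $n,d,\epsilon,\beta$ fixed, the worst-case sample size is $(\alpha+o(1))\ln k/\ln\frac1{1-\epsilon}$, where $\alpha=1$ if $n\ge1$ and $\alpha=(d-1)/(d+1)$ if $n=0$.

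## I. INTRODUCTION

A common way to protect a decision against uncertain data is to draw $N$ realizations of the constraints and enforce them all. The decision is then judged by its *violation probability* $V$, the chance that it fails a fresh constraint. For continuous convex programs, the tail of $V$ at the optimizer is well understood [1], [2]. Calafiore, Lyons and Fagiano [3] treated *mixed-integer random convex programs* (MI-RCPs), whose variables lie in $\mathbb R^n\times\mathbb Z^d$. For a feasible program with a unique optimizer they give
$$\mathbb P^N\{V>\epsilon\}\le\Phi(\epsilon;h-2,N),\qquad h=(n+1)2^d,\tag{1}$$
where $\Phi(\epsilon;b,N)=\sum_{i\le b}\binom Ni\epsilon^i(1-\epsilon)^{N-i}$. De Loera et al. [4] gave related bounds for other domains with a finite Helly number.

Bound (1) does not apply when a solver is stopped early, breaks ties in a data-dependent way, or returns a pool of solutions. Union bounds over all integer assignments [5], [6] cover these cases, but they grow with the range of the variables. The a posteriori theory of [7] allows any algorithm, but it requires a small subsample that reproduces the output. One can also count the constraints that determine the $k$ best lattice points [8]. The relevant quantitative Helly number has order $k^{(d-1)/(d+1)}$ [9], so this route leads to sample sizes that grow like a power of $k$.

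In this paper we rank the feasible integer assignments by cost, complete each with its optimal continuous part, and certify the first $k$ together. Our results are as follows.

1. Every worst-case tail bound for the optimizer extends to the $k$ best solutions at the price of a factor $9k/2$. The resulting sample size is logarithmic in $k$ and polynomial in $n$ and $d$. It is $O(d\ln d)$ in $d$ when the support rank [10] is bounded (Theorem 1 and Corollary 1).
2. For pure integer programs, the factor $k$ improves to $k^{(d-1)/(d+1)}$, with constants depending on $d$ (Theorem 2).
3. Both exponents of $k$ are exact (Theorem 3).

Several tools are borrowed. Isolation by a random linear hash goes back to Valiant and Vazirani [11]; see [12] for lattices. The recursion on flat directions is Lenstra's [13], and residues of the optimizer were used algorithmically in [14]. Our sampling lemma is a form of the exponential decay lemma [15], [16]. The dichotomy between a deep lattice point and a flat direction, and the paraboloid example, are adapted from [9].

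Section II contains the deterministic results. Section III proves the probability bounds and their sharpness. Section IV evaluates the sample sizes numerically, and Section V concludes.

## II. RANKED SOLUTIONS OF MIXED-INTEGER CONVEX PROBLEMS

Write $x=(y,z)\in\mathbb R^n\times\mathbb R^d$ and $M=\mathbb R^n\times\mathbb Z^d$. Let $\Omega\subset\mathbb R^{n+d}$ be compact and convex, and let $C_j$, $j\in K$, be finitely many closed convex sets. For $B\subset K$ put $C_B=\bigcap_{j\in B}C_j$, with $C_\emptyset=\mathbb R^{n+d}$. We consider
$$\mathrm P[K]:\quad\min\ c^\top x\quad\text{s.t. } x\in\Omega\cap C_K\cap M.$$

Fix linearly independent linear forms $\ell_1,\dots,\ell_{n+d}$, for instance the coordinates. Let $\prec$ be the lexicographic order of the vectors $(c^\top x,\ell_1(x),\dots,\ell_{n+d}(x))$. The sets $\{x':x'\prec x\}$ and $\{x':x'\preceq x\}$ are convex. Every nonempty compact set has a least point, and the least point of a polytope is a vertex.

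*Definition 1 (Candidates and Rank):* A *candidate* is a feasible point that is least among the feasible points with the same integer part. We list the finitely many candidates as $x_1\prec x_2\prec\cdots$, and say that $x_j$ has *rank* $j$.

Thus $x_1$ is the optimizer, and for $n=0$ every feasible point is a candidate. A candidate $x$ has rank at most $k$ if at most $k$ integer vectors have a feasible completion of cost at most $c^\top x$.

*Definition 2 (Relative Helly Dimension):* A family of convex sets has *relative Helly dimension* at most $\zeta\ge1$ if every convex set that misses the intersection of finitely many members already misses the intersection of at most $\zeta$ of them.

Helly's theorem allows $\zeta=n+d+1$. We say that the family has *support rank* at most $\rho$ if its members are preimages of convex sets under one linear map into $\mathbb R^\rho$. Helly's theorem in $\mathbb R^\rho$ then allows $\zeta=\rho+1$. Any valid $\zeta$ remains valid after an invertible affine change of variables or a restriction to an affine subspace.

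*Fact 1 ([17], [18]):* If finitely many convex sets have no common point in $M$, then some $h=(n+1)2^d$ or fewer of them have none.

The width of a set $G$ in direction $u$ is $w(G,u)=\sup_Gu^\top z-\inf_Gu^\top z$.

*Fact 2 (Flatness):* Let $G\subset\mathbb R^d$ be nonempty, bounded and convex. If $G$ has no lattice point, or has empty interior, then $w(G,u)\le d^{5/2}$ for some primitive $u\in\mathbb Z^d$.

For convex bodies this is [19, Thm. VII.8.3]. If $G$ has interior but is not closed, apply that theorem to compact homothets inside $G$ and pass to the limit; only finitely many $u$ are involved. If $G$ has no interior, the symmetric convex set $\{u:w(G,u)\le1\}$ contains a ball and a line, so Minkowski's theorem applies.

### A. The Integer Lattice

Here $n=0$ and $\alpha=(d-1)/(d+1)$.

For a nonempty finite set $Y\subset\mathbb Z^d$ of dimension $e$, let $\operatorname{Vol}(Y)$ be $e!$ times the volume of $\operatorname{conv}Y$, measured relative to the lattice in $\operatorname{aff}Y$. A single point has $\operatorname{Vol}=1$. This quantity is monotone in $Y$: adding a point of $\operatorname{aff}Y$ does not decrease it, and adding any other lattice point multiplies it by a positive integer.

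A *flag* of an $e$-dimensional polytope $Q$ is a chain of faces $F_0\subset\dots\subset F_e=Q$ with $\dim F_i=i$.

*Fact 3 (Bárány and Larman [20]; see also [21, Thm. 2]):* A full-dimensional lattice polytope in $\mathbb R^e$ with volume $v$ has at most a constant times $v^{(e-1)/(e+1)}$ flags, the constant depending only on $e$.

Call a finite subset of $\mathbb Z^d$ *$(\kappa,k)$-small* if it is a union of at most $\kappa$ sets, each with $\operatorname{Vol}\le\kappa k$. Subsets of small sets are small.

*Lemma 1:* There are constants $b'_d$ and $\kappa_d$ with the following property. Let $A\subset\mathbb R^d$ be bounded and convex, and let $G=A\cap C_K$ contain at most $k$ lattice points, where $k\ge1$. Then $A\cap C_B\cap\mathbb Z^d$ is $(\kappa_d,k)$-small for some $B\subset K$ with $|B|\le b'_d$.

*Proof:* We use induction on $d$, the case $d=0$ being trivial. It suffices to find a bounded number of constraints that confine the lattice points of $A$ to a bounded number of lattice hyperplanes. Indeed, we then apply the induction hypothesis in each hyperplane and collect all the constraints obtained. Here "bounded" means bounded in terms of $d$.

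If $G$ is empty, Helly's theorem finishes the proof. Suppose next that $w(G,u)\le W:=2d^{7/2}$ for some primitive $u$. Apply Helly's theorem to each of the two parts of $A$ outside the smallest closed slab orthogonal to $u$ that contains $G$. This gives $2(d+1)$ or fewer constraints that confine the lattice points to at most $W+1$ hyperplanes.

Otherwise $G$ has interior, by Fact 2. Let $g+S$ be a simplex of largest volume in the closure of $G$, with centroid $g$. By maximality, all barycentric coordinates $\lambda_i$ of a point of $G$ are at most $1$. Equivalently, $G\subset g-dS$. The simplex $g+S/2$ contains a lattice point $z_0$, since otherwise Fact 2 would give $w(G,u)\le d\,w(S,u)\le W$.

Put $U=(\operatorname{int}S)/(2d+2)$. Since $-S\subset dS$,
$$z_0+U-U\subset z_0+\tfrac12\operatorname{int}S\subset G.$$
Taking differences shows that no translate of $U$ contains more than $k$ lattice points. Averaging over translates gives $\operatorname{vol}U\le k$.

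Now apply Helly's theorem to the $d+1$ sets $A\cap\{\lambda_i>1\}$. This gives $B$ with $|B|\le(d+1)^2$ and $A\cap C_B\subset g-dS$. The latter simplex has volume at most $(2d(d+1))^dk$. If the lattice points of $A\cap C_B$ span $\mathbb R^d$ affinely, their $\operatorname{Vol}$ is at most $d!\,(2d(d+1))^dk$. If not, they lie in one lattice hyperplane. ∎

Let $Y$ be a nonempty finite set with $Y=\mathbb Z^d\cap\operatorname{conv}Y$, and put $Q(K)=\operatorname{conv}(Y\cap C_K)$. Write $v(F)$ for the least point of a face $F$. Let $\mathcal T(Y,K)$ consist of the simplices $\operatorname{conv}\{v(F_0),\dots,v(F_e)\}$, taken over all flags of $Q(K)$. It is empty if $Q(K)$ is empty.

*Lemma 2:* The simplices of $\mathcal T(Y,K)$ cover $Q(K)$, and their number is at most $\kappa'_d\operatorname{Vol}(Y)^\alpha$ for a constant $\kappa'_d$. For each such simplex $P$ there is $B\subset K$, with $|B|\le(2d+1)2^d$, such that $P\in\mathcal T(Y,I)$ whenever $B\subset I\subset K$.

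*Proof:* In a face $F$ of positive dimension, every point lies on a segment from $v(F)$ to a facet of $F$. Induction on the dimension gives the covering. The count follows from Fact 3, applied in $\operatorname{aff}Q(K)$, and the monotonicity of $\operatorname{Vol}$.

Fix a flag that yields $P$. The following $2d+1$ convex sets miss $Q(K)$:

- the $2(d-e)$ open halfspaces given by $d-e$ equations of $\operatorname{aff}F_e$;
- for $1\le i\le e$, the open half of $\operatorname{aff}F_i$ bounded by $\operatorname{aff}F_{i-1}$ that does not meet $F_i$;
- for $0\le i\le e$, the set $\{x\in\operatorname{aff}F_i:x\prec v(F_i)\}$.

For each such set $H$, there is no lattice point in $H\cap\operatorname{conv}Y\cap C_K$. By Fact 1, at most $2^d$ constraints already ensure this. Let $B$ collect these constraints, and let $B\subset I\subset K$. Then $Y\cap C_I$ contains $Y\cap C_K$ and misses all the listed sets.

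Put $F'_i=\operatorname{conv}(Y\cap C_I\cap\operatorname{aff}F_i)$. This polytope contains $F_i$ and has dimension $i$. The first group of sets shows that $F'_e=Q(I)$. The second shows that $F'_{i-1}$ is a facet of $F'_i$, and the third that $v(F'_i)=v(F_i)$. Hence the $F'_i$ form a flag of $Q(I)$ that yields $P$. ∎

### B. Mixed-Integer Problems

We return to general $n$. The next lemma turns a suboptimal candidate into the optimizer over a translated sublattice.

*Lemma 3:* Let $x=(y,z)$ be a candidate of rank at most $k$. Let $p\ge k$ be prime, and let $a$ be uniform on $\{0,\dots,p-1\}^d$. With probability at least $1-(k-1)/p$, the point $x$ is the least feasible point $(y',z')$ with $a^\top z'\equiv a^\top z\pmod p$.

*Proof:* Let $G$ be the projection of $\Omega\cap C_K\cap\{x'\preceq x\}$ onto $\mathbb R^d$. It is convex, and its lattice points are the integer parts of the candidates up to $x$. There are thus at most $k$ of them.

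No two are congruent modulo $p$, for otherwise the segment between them would contain at least $p+1>k$ lattice points of $G$. Hence each lattice point $z'\ne z$ of $G$ satisfies $a^\top z'\equiv a^\top z$ with probability $1/p$. If none does, the conclusion holds, because $x$ is least among the feasible points with integer part $z$. ∎

*Lemma 4:* Let the $C_j$ have relative Helly dimension at most $\zeta$. Let $A$ be bounded and convex, with $A\cap C_K\cap M=\emptyset$. For every integer $q>d^{5/2}$ and every $z^0\in\mathbb Z^d$, there is $B\subset K$ with $|B|\le(2d+1)\zeta$ such that $A\cap C_B$ misses $\mathbb R^n\times(z^0+q\mathbb Z^d)$.

*Proof:* If $A\cap C_K$ is empty, Definition 2 suffices. This covers $d=0$, and we proceed by induction on $d$.

Otherwise, apply Fact 2 to the projection of $A\cap C_K$ onto $\mathbb R^d$. After a unimodular change of the integer coordinates, $z_d$ ranges on $A\cap C_K$ over an interval of length less than $q$. Let $t$ be the least integer congruent to $z^0_d$ modulo $q$ that is not below the infimum of this interval. Then $t-q<z_d<t+q$ on $A\cap C_K$.

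By Definition 2, at most $2\zeta$ constraints exclude both $A\cap\{z_d\le t-q\}$ and $A\cap\{z_d\ge t+q\}$. All remaining points of the residue class have $z_d=t$. By induction, applied to $A\cap\{z_d=t\}$, at most $(2d-1)\zeta$ further constraints exclude them. ∎

### C. Examples

These examples will give the lower bounds. Unused coordinates are fixed to zero by $\Omega$. In the first two, the constraints $C_\xi$ are indexed by $\xi\in\{0,1\}^L$, and there are points $p_1,\dots,p_L$ with the following property:

$(*)$ $p_i\in C_\xi$ if and only if $\xi_i=0$, and $p_i$ is a candidate of rank at most $k$ whenever it is feasible.

*Example 1 ($d\ge2$, integer variables only):* Let $k$ be large enough that $\nu=\lfloor(k/d)^{1/(d+1)}\rfloor\ge2$. Let $\Omega$ be the convex hull of the points $(w,\|w\|^2)$, $w\in\{1,\dots,\nu\}^{d-1}$. These points are vertices of $\Omega$, which contains at most $d\nu^{d+1}\le k$ lattice points. Name them $p_0,\dots,p_L$, so that $L=\nu^{d-1}-1$. Then $(*)$ holds, for any cost, with
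$$C_\xi=\operatorname{conv}(\{p_0\}\cup\{p_i:\xi_i=0\}).$$

*Example 2 (one continuous and one integer variable):* Let $L=k\ge2$. Let $g_\xi$ be the piecewise linear interpolant of the values $g_\xi(i)=i^2+\xi_i/2$, $i=1,\dots,k$, extended linearly at both ends. Its second differences are at least $1$, so it is convex. Minimize $y$ over
$$\Omega=\{1\le z\le k,\ g_0(z)\le y\le k^2+1\},$$
with $C_\xi=\{y\ge g_\xi(z)\}$. Then $(*)$ holds with $p_i=(i^2,i)$.

*Example 3 (support rank $2m$):* Take $2J$ integer variables $s_1,w_1,\dots,s_J,w_J$ and $m$ pairs of further variables of either type. Put $D=2^{m+3}$. For $\sigma\in\{0,1\}^{J\times m}$, define the point $x(\sigma)$ by
$$s_j=\sum_i2^{i-1}\sigma_{ji},\qquad w_j=s_j^2,\qquad\text{pair }i=(t_i,t_i^2),\quad t_i=\sum_jD^{J-j}\sigma_{ji}.$$
Let $\Omega$ be the convex hull of these points. Order points lexicographically, starting with $-s_1,w_1,\dots,-s_J,w_J$. The constraint $C_{ji}$ requires pair $i$ to lie in the convex hull of its values at the points $x(\sigma)$ with $\sigma_{ji}=0$. By strict convexity of the parabola, $x(\sigma)\in C_{ji}$ exactly when $\sigma_{ji}=0$.

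Impose any subfamily of these constraints, and put $\sigma^*_{ji}=0$ exactly for the imposed ones. We claim that the optimizer is $x(\sigma^*)$.

This point is feasible. Let $x\preceq x(\sigma^*)$ be feasible, and write $x=\mathbb E\,x(\sigma)$ for a random matrix $\sigma$. Suppose inductively that $\sigma$ agrees almost surely with $\sigma^*$ in the rows before $j$. For an imposed constraint $C_{ji}$, set
$$r=D^{j-J}\Big(t_i-\sum_{l<j}D^{J-l}\sigma^*_{li}\Big),\qquad\varphi=(r-2/D)(r-D).$$
Every matrix with a zero in position $(j,i)$ has $r\in D\mathbb Z+[0,2/D]$, and hence $\varphi\ge0$. Since $\varphi$ is an affine function of $(t_i,t_i^2)$, feasibility of $x$ gives $\mathbb E\varphi\ge0$.

For our random matrix, $r\in\sigma_{ji}+[0,2/D]$. Thus $\varphi\le2$ if $\sigma_{ji}=0$, and $\varphi\le-D/2$ if $\sigma_{ji}=1$. It follows that $\sigma_{ji}=1$ has probability at most $4/D$.

Writing $s_j^*$ for the value at $x(\sigma^*)$, we obtain $s_j(x)\le s_j^*+1/2$. Integrality and $x\preceq x(\sigma^*)$ give $s_j(x)=s_j^*$, and then $w_j(x)\le(s_j^*)^2$. So $s_j(\sigma)$ has zero variance, and row $j$ agrees as well. This proves the claim.

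## III. RANDOM PROGRAMS AND THEIR CANDIDATES

Let $f(x,\delta)$ be real-valued, convex in $x\in\mathbb R^{n+d}$ and measurable in $\delta$. Put $C_\delta=\{x:f(x,\delta)\le0\}$. Any nonempty closed convex set can be represented in this way by its distance function.

*Definition 3 (MI-RCP):* Let $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ consist of independent draws from $\mathbb P$. The MI-RCP is $\mathrm P[K]$ with $K=\{1,\dots,N\}$ and $C_j=C_{\delta^{(j)}}$. The domain $\Omega$ and the order $\prec$ do not depend on $\omega$.

*Definition 4 (Violation Probability):* For a point $x$ or a polytope $P$, let $V(x)=\mathbb P\{x\notin C_\delta\}$ and $V(P)=\mathbb P\{P\not\subset C_\delta\}$. For $\epsilon\in(0,1)$, let $W_k$ be the number of candidates $x$ of rank at most $k$ with $V(x)>\epsilon$.

An infeasible program has $W_k=0$. Our bounds use
$$\Psi(\epsilon;b,N)=\inf_{0<\theta\le1}\theta^{-b}(1-\epsilon+\epsilon\theta)^N,$$
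which is the Chernoff bound for $\Phi(\epsilon;b,N)$.

Suppose that a measurable rule assigns to each subsample $\omega_I$ a collection $\mathcal A(\omega_I)$ of at most $L$ polytopes, which may be single points. Call $P$ *stable* if $P\subset C_K$ and there is $B\subset K$, with $|B|\le b$, such that $P\in\mathcal A(\omega_I)$ whenever $B\subset I\subset K$.

*Lemma 5:* The expected number of stable polytopes with $V(P)>\epsilon$ is at most $L\Psi(\epsilon;b,N)$.

*Proof:* Form $I$ by keeping each index independently with probability $\theta$. Let $Z$ count the $P\in\mathcal A(\omega_I)$ with $V(P)>\epsilon$ and $P\subset C_{K\setminus I}$. Conditioning on $I$ and $\omega_I$ gives
$$\mathbb EZ\le L\,\mathbb E(1-\epsilon)^{N-|I|}=L(1-\epsilon+\epsilon\theta)^N.$$
Given $\omega$, each stable polytope with $V(P)>\epsilon$ is counted in $Z$ with probability at least $\theta^b$. ∎

### A. Main Result

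Fix $n\ge0$, $d\ge1$ and $\zeta$. Consider all MI-RCPs in these dimensions whose sets $C_\delta$ have relative Helly dimension at most $\zeta$. Let $\tau(\epsilon,N)$ be the supremum of $\mathbb P^N\{W_1\ge1\}$ over this class, that is, the worst-case tail for the optimizer. Put $q=\lfloor d^{5/2}\rfloor+1$.

*Theorem 1:* For every MI-RCP in this class and every $k\ge1$,
$$\mathbb P^N\{W_k\ge1\}\le\mathbb EW_k\le\tfrac92k\,\tau(\epsilon,N).\tag{2}$$
Moreover,
$$\tau(\epsilon,N)\le\min\big\{\Psi(\epsilon;h-1,N),\ q^d\,\Psi(\epsilon;(2d+1)\zeta,N)\big\}.\tag{3}$$

*Proof:* By Bertrand's postulate there is a prime $p$ with $3k/2<p\le3k$. For $a\in\{0,\dots,p-1\}^d$ and a residue $r$, the set $\{z\in\mathbb Z^d:a^\top z\equiv r\pmod p\}$ is empty or a translate of a full-rank sublattice. In the latter case, restricting the program to this set gives, after an invertible affine substitution, another program of the class.

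Let $E_{a,r}$ be the event that the restricted program is feasible and its optimizer has $V>\epsilon$. Then $\mathbb P^N(E_{a,r})\le\tau$.

Fix $\omega$ and choose $a$ uniformly. By Lemma 3, each candidate counted in $W_k$ is the optimizer for its own residue with probability at least $1-k/p$. Each residue has at most one optimizer. Therefore
$$(1-k/p)\,W_k\le\mathbb E_a\sum_r\mathbf 1_{E_{a,r}}.$$
Taking expectations in $\omega$ gives $\mathbb EW_k\le p^2\tau/(p-k)$. Since $t^2/(t-1)\le9/2$ on $[3/2,3]$, this proves (2).

For (3), suppose that $x_1$ exists and put $A=\Omega\cap\{x\prec x_1\}$. Then $A\cap C_K\cap M=\emptyset$. The subfamily supplied by Fact 1 must include $A$, because $x_1\in C_K\cap M$. Hence at most $h-1$ constraints make $x_1$ the optimizer, and it remains so when further constraints of $K$ are added. Lemma 5, with $\mathcal A(\omega_I)$ consisting of the optimizer of $\mathrm P[I]$, gives the first bound.

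For the second, let $\mathcal A(\omega_I)$ consist of the optimizers of $\mathrm P[I]$ within each of the $q^d$ residue classes of $z$ modulo $q$, whenever they exist. Apply Lemma 4 to $A$ and the class of $x_1$. It shows that $x_1$ is stable with $b=(2d+1)\zeta$, and Lemma 5 applies with $L=q^d$. ∎

*Theorem 2:* Let $n=0$ and $d\ge1$. There are constants $b_d$ and $\gamma_d$, depending only on $d$, such that for every MI-RCP and every $k\ge1$,
$$\mathbb P^N\{W_k\ge1\}\le\gamma_d\,k^{(d-1)/(d+1)}\,\Psi(\epsilon;b_d,N).\tag{4}$$

*Proof:* Let $X=\Omega\cap\mathbb Z^d$, and let $X_m$ consist of its $m$ least points, $0\le m\le|X|$. Fix an ordering of the subsets of $X$. For each $(\kappa_d,k)$-small subset, fix a cover by at most $\kappa_d$ *pieces* with $\operatorname{Vol}\le\kappa_dk$. Replace each piece by the set of lattice points in its convex hull, which leaves $\operatorname{Vol}$ unchanged. None of these choices depends on $\omega$.

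Call a pair $(m,Y)$ *available* for $I$ if $Y$ is $(\kappa_d,k)$-small and $Y=X_m\cap C_B$ for some $B\subset I$ with $|B|\le b'_d$. The pair $(0,\emptyset)$ is always available. Select the available pair with the largest $m$, breaking ties by the fixed ordering of $Y$. Let $\mathcal A(\omega_I)$ be the union of the collections $\mathcal T(Y',I)$ over the pieces $Y'$ of the selected set. By Lemma 2,
$$|\mathcal A(\omega_I)|\le\kappa_d\kappa'_d(\kappa_dk)^{(d-1)/(d+1)}.$$

Let $(m^*,Y^*)$ be selected for $K$, with $Y^*=X_{m^*}\cap C_{B^*}$ and $|B^*|\le b'_d$. If $B^*\subset I\subset K$, this pair is available for $I$, and every pair available for $I$ is available for $K$. Thus the same pair is selected for $I$.

Now let $x$ be a candidate of rank at most $k$, and let $m$ be its position in $X$. Lemma 1, applied to $A=\Omega\cap\{x'\preceq x\}$, gives a pair $(m,Y)$ available for $K$. Hence $m^*\ge m$ and $x\in Y^*$.

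So $x$ lies in a piece $Y'$ of $Y^*$, and by Lemma 2 it lies in a simplex $P\in\mathcal T(Y',K)$. We have $P\subset C_K$ and $V(P)\ge V(x)$. Adding to $B^*$ the constraints that Lemma 2 supplies for $P$ shows that $P$ is stable with
$$b_d=b'_d+(2d+1)2^d.$$
Thus $W_k\ge1$ implies that some stable simplex has $V(P)>\epsilon$. Lemma 5 gives (4). ∎

*Corollary 1:* In the setting of Theorem 1, let $\beta\in(0,1)$, $b=(2d+1)\zeta$ and $\lambda=\ln(9kq^d/(2\beta))$. If
$$N\ge\frac{b+\lambda+\sqrt{2b\lambda}}{\epsilon},\tag{5}$$
then, with probability at least $1-\beta$, all candidates of rank at most $k$ have $V\le\epsilon$.

Furthermore, for any fixed $N\ge1$, with probability at least $1-\beta$ all candidates simultaneously satisfy
$$V(x_j)\le\frac{b+\lambda_j+\sqrt{2b\lambda_j}}N,\qquad\lambda_j=\ln\frac{9j(3+\log_2j)^2q^d}{\beta}.\tag{6}$$

*Proof:* The inversion is standard, cf. [22]. Put $t=\sqrt{2\lambda/b}$ and $\mu=b(1+t+t^2/2)$, so that (5) reads $\epsilon N\ge\mu$. Since $\mu\le be^t$, the choice $\theta=b/\mu$ gives
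$$\ln\Psi(\epsilon;b,N)\le bt-(\mu-b)=-\lambda.$$
Theorem 1 gives the first claim.

For (6), apply this claim for each $i\ge0$ with $k=2^i$ and failure probability $\beta/((i+1)(i+2))$. In each case choose $\epsilon$ so that (5) is an equality; values $\epsilon\ge1$ need no argument. Take a union bound, and use $i=\lceil\log_2j\rceil$ for rank $j$. ∎

*Remark 1:* Any upper bound on the rank may be substituted in (6), even one computed from the data. For example, stop a branch-and-bound search on variable bounds and optimize the continuous part of the incumbent. Discard the leaves that are infeasible or whose relaxation value strictly exceeds the incumbent's cost. The total number of integer vectors in the remaining boxes bounds the rank.

*Remark 2:* Calafiore [23, Thm. 1] considers optimization under a fixed order of preference. He shows, for $b<N$, that with probability at most $\Phi(\epsilon;b,N)$ the decision both has $V>\epsilon$ and is determined by at most $b$ observations. Using this in place of Lemma 5 replaces $\Psi$ by $\Phi$ in (3). Infeasibility is handled by adding a least preferred decision that satisfies all constraints. We do not use this refinement below.

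### B. Sharpness

Let $N_k$ be the least integer such that $\mathbb P^N\{W_k\ge1\}\le\beta$ for all $N\ge N_k$ and all MI-RCPs in $\mathbb R^n\times\mathbb Z^d$. Define $N_k^\rho$ in the same way for programs of support rank at most $\rho$.

*Theorem 3:* (a) For fixed $n\ge0$, $d\ge1$ and $\epsilon,\beta\in(0,1)$,
$$\lim_{k\to\infty}\frac{N_k}{\ln k}=\frac{\alpha}{\ln\frac1{1-\epsilon}},\qquad\alpha=\begin{cases}1,&n\ge1,\\[2pt]\dfrac{d-1}{d+1},&n=0.\end{cases}$$

(b) Let $d\ge4$, $\max\{2,\ln d\}\le\rho\le n+d$, $\epsilon\le1/8$ and $\beta\le1/2$. Then, for all $k\ge1$ and with absolute implied constants,
$$N_k^\rho=\Theta\Big(\frac{\rho d+\ln k+\ln(1/\beta)}{\epsilon}\Big).$$

*Proof:* (a) For each fixed $\theta\in(0,1)$, Theorems 1 and 2 give
$$\limsup_{k\to\infty}\frac{N_k}{\ln k}\le\frac{\alpha}{-\ln(1-\epsilon+\epsilon\theta)}.$$
Letting $\theta\downarrow0$ proves the upper bound. This also settles $n=0$, $d=1$, where $\alpha=0$.

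For the lower bound, use Example 1 if $n=0$ and Example 2 if $n\ge1$. Draw the $\xi_i$ independently, each equal to $1$ with probability $\eta\in(\epsilon,1)$. By $(*)$, each $p_i$ has $V(p_i)=\eta$. These points are feasible independently, each with probability $(1-\eta)^N$. Therefore
$$\mathbb P^N\{W_k\ge1\}\ge1-\exp\big(-L(1-\eta)^N\big).\tag{7}$$
Letting $\eta\downarrow\epsilon$, we obtain
$$N_k\ge\frac{\ln L-\ln\ln\frac1{1-\beta}}{\ln\frac1{1-\epsilon}}.\tag{8}$$
In both examples $\ln L=\alpha\ln k+O(1)$, which proves (a).

(b) The upper bound is (5) with $\zeta=\rho+1$, since $d\ln q=O(\rho d)$. For the lower bound it suffices to treat the three terms separately.

*The term $\rho d$.* Use Example 3 with $J=\lfloor d/4\rfloor$ and $m=\lfloor\min\{\rho,n+d-2J\}/2\rfloor$. Then $J\ge d/8$ and $\rho/8\le m\le\rho/2$. Draw each $C_{ji}$ with probability $4\epsilon/(mJ)$, and otherwise draw the whole space.

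The optimizer violates exactly those $C_{ji}$ that were not drawn. Thus it has $V>\epsilon$ unless at least $3mJ/4$ of them were drawn. For $N\le mJ/(16\epsilon)$, Markov's inequality bounds the probability of that exception by $1/3$. Hence $N_k^\rho\ge\rho d/(1024\epsilon)$.

*The term $\ln k$.* Use Example 1 in two integer coordinates, so that the support rank is at most $2$. Then (8) gives $N_k^\rho\ge\ln k/(8\epsilon)$ once $k$ exceeds an absolute constant. Smaller $k$ are covered by the first term.

*The term $\ln(1/\beta)$.* Minimize $z\in\{0,1\}$, drawing the constraint $z\ge1$ with probability $\eta>\epsilon$. The failure probability is $(1-\eta)^N$. Letting $\eta\downarrow\epsilon$ gives $N_k^\rho\ge\ln(1/\beta)/(2\epsilon)$. ∎

*Remark 3:* The rank cannot be replaced by an optimality gap. With a constant cost in Example 1, every feasible point is optimal. For any fixed $N$ and $\eta<1$, the argument for (7) shows that some optimal point has $V=\eta$ with probability tending to one as $k\to\infty$.

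## IV. A NUMERICAL EXAMPLE

Take $n=30$, $d=20$, $\epsilon=0.05$ and $\beta=10^{-9}$, with no restriction on the size of the compact domain. Here $h=31\cdot2^{20}$. Bound (1) requires more than $6.5\cdot10^8$ samples, and it certifies only the exact optimizer.

With $q=1789$, formula (5) gives the following sample sizes, rounded up to the next hundred.

| Candidates certified | General constraints ($\zeta=51$) | Support rank 5 ($\zeta=6$) |
|---|---|---|
| $k=1$ | 62,300 | 14,200 |
| $k=10^6$ | 63,200 | 14,700 |
| $k=10^{12}$ | 64,100 | 15,200 |
| $k=10^{24}$ | 65,900 | 16,200 |

Certifying the best $10^{12}$ candidates thus raises the bound by about 3% and 7%, respectively. For the exact optimizer with small $d$, bound (1) can still be the better one. For domains with few integer assignments, so can the union bounds of [5], [6].

## V. CONCLUSIONS

The violation guarantee for an MI-RCP extends to every feasible solution whose continuous part is optimal for its integer part. The additional sample cost is logarithmic in the rank of that solution. In fixed dimensions, the exact coefficient of $\ln k/\ln\frac1{1-\epsilon}$ is $1$ when continuous variables are present and $(d-1)/(d+1)$ when they are not.

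Two questions remain. The constants in Theorem 2 grow at least exponentially with $d$ in our proof, so that theorem is mainly of asymptotic interest. We also do not know whether the term $d\ln d$ is needed when the support rank is smaller than $\ln d$.
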